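# Acyclic Extended RDF: Decidability and a Dichotomy for Horn Extensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Extended RDF (ERDF) adds two negations and derivation rules to RDF(S), and supports open-world and closed-world reasoning property by property. Its Herbrand universes are infinite, and its stable model semantics is undecidable. In this paper, we identify a decidable fragment and classify its Horn extensions. In an *acyclic ontology*, schema statements relate named user terms, rule conditions are conjunctions of possibly negated triples, and the variables of each rule form a forest. Constraints and queries may be any two-variable formulas. No safety, guardedness, or stratification is required. We prove that entailment is coNEXPTIME-complete. We then consider *Horn constructs*: finite sets of Datalog rules and Horn constraints, with inequalities only in the constraints, that an ontology may instantiate any number of times. A decidable *forest test* divides these constructs into two groups. If a construct passes, entailment remains coNEXPTIME-complete, and the infinite vocabulary can be truncated without changing the answer. If it fails, entailment is undecidable, and for some ontology every truncation gives the wrong answer.

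## 1. Introduction

A rule language for the Semantic Web has to handle two kinds of information. Some properties are recorded completely, so whatever cannot be derived about them may be taken as false. Others are recorded only in part, and must be left open. Analyti, Antoniou, Damásio, and Wagner (2008a) designed Extended RDF for this purpose. It has weak negation $\sim$, strong negation $\neg$, derivation rules, and *total* properties and classes, to which the open-world assumption applies.

Every ERDF universe contains the infinitely many terms rdf:\_1, rdf:\_2, …. Analyti et al. used them to prove that reasoning is undecidable. Among the tasks they left open were finding syntactic restrictions that restore decidability, and adding further predefined constructs, such as the functional and transitive properties of ter Horst (2005). Later work obtained decidability by changing the semantics: the *#n-stable model semantics* discards rdf:\_i for $i>n$ (Analyti et al., 2008b, 2015).

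We address both tasks under the original semantics. As an example, let *endorses* be a total property, and consider the rules:

$$
\begin{aligned}
\mathit{Trusted}(y)&\leftarrow \mathit{Trusted}(x),\ \mathit{endorses}(x,y),\ {\sim}\mathit{blocked}(x,y).\\
\mathit{mayRead}(x,y)&\leftarrow \mathit{Trusted}(x),\ \mathit{owner}(y,z),\ \mathit{Trusted}(z),\ {\sim}\mathit{blocked}(x,y).\\
\mathit{blocked}(x,y)&\leftarrow \mathit{Suspect}(x),\ {\sim}\mathit{mayRead}(x,y).\\
\neg\mathit{mayRead}(x,y)&\leftarrow {\sim}\mathit{mayRead}(x,y).
\end{aligned}
$$

This program is recursive, unstratified, and unsafe, and it closes a binary property over an infinite universe. However, in each rule, the pairs of variables that share a triple form a forest. We show that this suffices for decidability. We also show that, among Horn rules, essentially nothing else can be added.

Our results are the following:

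1. We define *acyclic ERDF ontologies*, which have rules of this form and state schema information only about named user terms. Their entailment problem for two-variable queries is coNEXPTIME-complete (Proposition 4.1).
2. We introduce a decidable *forest test* for Horn constructs. A construct passes iff its models are described by a finite colouring condition on pairs. Its derivation rules can then be replaced by acyclic ones, once boundedly many resources have been named (Propositions 3.1–3.3).
3. We prove that allowing arbitrarily many instances of a Horn construct preserves decidability iff the construct passes the test. The same condition characterizes when the #n-semantics is eventually correct (Theorem 5.3).
4. We show that conjunctive conditions are needed. With disjunction, acyclic rules are undecidable (Proposition 5.5).

This boundary differs from the classical one. Functional properties leave two-variable logic decidable, but they fail the forest test.

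Section 2 defines acyclic ontologies, and Section 3 introduces Horn constructs and the test. Sections 4 and 5 give the decidability and undecidability results. Section 6 discusses related work, and Section 7 concludes. Appendix A recalls the ERDF semantics, and Appendix B contains the proofs.

## 2. Acyclic ERDF Ontologies

In this section, we define the fragment and relate its stable models to answer sets.

Ontologies $O=\langle G,P\rangle$ are finite, and queries use the vocabulary of $O$. We omit the question marks on variables and write $c(s)$ for rdf:type$(s,c)$. The expressions $x=y$ and $x\ne y$ abbreviate $id(x,y)$ and ${\sim}id(x,y)$. Here $id$ is defined solely by the rule $id(x,x)\leftarrow true$, which is always available. A *user term* is a URI, other than $id$, outside the RDF, RDFS, and ERDF vocabularies.

**Definition 2.1 (Ordinary ontology).** An ontology is *ordinary* if every triple of $G$, and every rule conclusion other than *false*, has one of the following forms. Here $u,u'$ are user terms, and $s,o$ are arbitrary terms or variables.

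- $u(s,o)$, $\neg u(s,o)$, $u(s)$, or $\neg u(s)$.
- $r(u,u')$, where $r$ is rdfs:subClassOf, rdfs:subPropertyOf, rdfs:domain, or rdfs:range.
- $c(u)$, where $c$ is rdfs:Class, rdf:Property, erdf:TotalClass, or erdf:TotalProperty. □

Thus rules may derive subclass relationships or the totalness of a property, provided that the terms concerned are named.

**Definition 2.2 (Simple rule, variable graph, width two).** A rule is *simple* if its condition has the form $t_1,\dots,t_k,{\sim}t_{k+1},\dots,{\sim}t_m$, where the $t_i$ are positive or strongly negated triples. The *variable graph* of a rule joins two distinct variables if they occur together in a triple of the condition or the conclusion. A formula has *width two* if each of its subformulas has at most two free variables. □

Up to renaming of bound variables, width-two formulas are the two-variable formulas.

**Definition 2.3 (Acyclic ontology).** An ordinary ontology is *acyclic* if each of its rules is either a simple rule whose variable graph is a forest, or a constraint $\mathit{false}\leftarrow F$ with $F$ of width two. □

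We treat $\neg p$ as a separate predicate when speaking of answer sets (Gelfond & Lifschitz, 1988). An answer set has *bounded depth* if the reduct derives all of it in finitely many rounds.

**Proposition 2.1.** *Let $O$ be an ordinary ontology, each of whose rules is simple or a constraint. One can compute in polynomial time a normal program $\Pi(O)$ that consists of $sk(G)$, the non-constraint rules of $O$, and rules with at most two variables, such that:*

1. *Every stable model of $O$ is a coherent answer set of $\Pi(O)$ that satisfies the constraints of $O$.*
2. *Every such answer set of bounded depth is a stable model of $O$.*

*The same holds for the #n-stable model semantics.*

## 3. Horn Constructs and the Forest Test

In this section, we define the extensions to be classified and the test that classifies them.

**Definition 3.1 (Horn construct).** A *Horn construct* $\Theta$ is a finite set of constant-free rules over unary and binary symbols. Each rule is one of the following:

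- A *definite rule* $h\leftarrow b_1,\dots,b_m$, where $h$ and the $b_i$ are atoms without equality.
- A *constraint* $\mathit{false}\leftarrow b_1,\dots,b_m$, where the $b_i$ are atoms or inequalities.

An *instance* of $\Theta$ replaces its symbols by user terms. A *$\Theta$-ontology* is an acyclic ontology together with finitely many instances of $\Theta$. We denote by $K(\Theta)$ the class of classical models of $\Theta$. □

The substituted terms may be partial or total, and may occur in other rules. Symmetry, transitivity, property chains, functionality, keys, and maximum cardinalities can all be written as Horn constructs.

In a structure, the *type* of an element is the set of unary atoms and loops that hold of it. The *link* of a pair $a\ne b$ is the set of atoms $R(x,y)$ and $R(y,x)$ that hold of $(a,b)$. Types and links determine the structure.

**Definition 3.2 (Frame).** A *frame* $\Phi$ consists of:

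- A finite structure, called the *kernel*.
- A finite set of *sorts*. Each sort specifies a type and a link to each kernel element.
- For all sorts $s,t$, a *background* link $g(s,t)$ and a set $E(s,t)$ of links, called *labels*. Those for $(t,s)$ are the converses of those for $(s,t)$.

A *$\Phi$-graph* is a loopless undirected graph whose vertices have sorts and whose edges have labels from the corresponding sets $E(s,t)$. Such a graph $X$ determines a structure $\Phi[X]$ on the kernel and the vertices of $X$. Adjacent vertices are linked by the label of their edge, and non-adjacent vertices by the background. We call $X$ *good* if $\Phi[X]\in K(\Theta)$, and *bad* otherwise. □

We write $\omega X$ for the disjoint union of countably infinitely many copies of $X$.

**Definition 3.3 (Forest test).** A frame is *thin* if $E(s,s)=\emptyset$ and $|E(s,t)|\le1$ for all $s,t$. Its *petal* $Q$ is the graph with one vertex of each sort and all possible edges. Its *sunflower* is $\Phi[\omega Q]$.

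The construct $\Theta$ *passes the forest test* if, for every thin frame $\Phi$ whose sunflower belongs to $K(\Theta)$, all finite $\Phi$-forests are good. □

For example, a property consisting of infinitely many disjoint edges is functional. A forest of the same frame may have two edges leaving one vertex, so functionality fails the test. Transitivity fails too: disjoint transitive triangles form a transitive relation, but a path of two edges does not.

A cyclic construct can pass. Consider:

$$p(x,y)\leftarrow r(x,z),\,r'(y,z),\,D(z).\qquad \mathit{false}\leftarrow D(z),\,D(z'),\,z\ne z'.$$

In a sunflower satisfying these rules, any element of $D$ lies in the kernel. A violation in a forest would therefore involve at most two vertices, and would already occur in the sunflower.

**Proposition 3.1.** *It is decidable whether a Horn construct passes the forest test.*

**Definition 3.4 (Template).** A *template* is a finite set of colours, with a type for each colour and a possibly empty set of permitted links for each pair of colours. A structure *fits* the template if its elements can be coloured so that all types and links are as prescribed. □

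**Proposition 3.2.** *A Horn construct $\Theta$ passes the forest test iff $K(\Theta)$ is the class of structures that fit some template.*

Proposition 3.2 describes when the rules of $\Theta$ are satisfied. For closed-world reasoning, we also have to describe what they derive.

**Proposition 3.3.** *Let $\Theta$ pass the forest test. There are a number $c$ and a finite set $\Delta$ of definite rules, each with distinguished variables called parameters, such that:*

1. *Every rule of $\Delta$ follows from the definite rules of $\Theta$, and its variable graph becomes a forest when the parameters are deleted.*
2. *Every $A\in K(\Theta)$ has a set $C$ of at most $c$ elements with the following property. Let $h\leftarrow B$ be a ground instance of a definite rule of $\Theta$, with $B$ true in $A$. Then some rule of $\Delta$ has a ground instance $h\leftarrow B'$ with $B'\subseteq B$ and all parameters in $C$.*

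## 4. Decidability of the ERDF Stable Model Semantics

In this section, we give the positive half of the classification. Taking $\Theta$ to be empty gives the result for acyclic ontologies.

**Proposition 4.1.** *Fix a Horn construct $\Theta$ that passes the forest test. For $\Theta$-ontologies $O$ and width-two queries $F$:*

1. *Deciding $O\models^{st}F$ is coNEXPTIME-complete.*
2. *There is a polynomial $p$, depending only on $\Theta$, such that*
$$O\models^{st}F\iff O\models^{st\#n}F\qquad\text{for all } n\ge n_O+2^{p(|O|+|F|)}.$$
*Here $n_O$ is the largest $i$ such that* rdf:\_i *occurs in $O$ or $F$, or $0$ if there is none.*

The proof transfers a countermodel between any two sufficiently large countable universes. Besides satisfying the rules, the new model has to contain a derivation of each of its triples. We obtain these derivations by copying the resources at which triples are derived earliest.

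## 5. Undecidability of the Remaining Extensions

In this section, we show that a construct failing the test can enforce either functionality or a composition rule.

**Definition 5.1 (Gadget).** A *gadget of length* $k\ge1$ for $\Theta$ is a width-two sentence $\gamma$. It uses the symbols of $\Theta$ and further symbols, including classes $Y_0,\dots,Y_k$ and properties $R_1,\dots,R_k,R$. It must satisfy two conditions.

- *Soundness.* Consider any finite or countable model of $\Theta$ and $\gamma$. If $k=1$, each element of $Y_0$ has at most one $R_1$-successor in $Y_1$. If $k\ge2$, then $R(a_0,a_k)$ holds whenever $a_i\in Y_i$ for $0\le i\le k$ and $R_i(a_{i-1},a_i)$ for $1\le i\le k$.
- *Realizability.* Let $Y_0,\dots,Y_k$ be disjoint infinite subsets of a countable set, whose union has infinite complement. Let $R_i:Y_{i-1}\to Y_i$ be bijections, and let $R$ be their composition. These data extend to a model of $\Theta$ and $\gamma$ on that set. □

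**Proposition 5.1.** *Every Horn construct that fails the forest test has a gadget.*

**Proposition 5.2.** *If $\Theta$ has a gadget, then existence of a stable model is undecidable for $\Theta$-ontologies. Moreover, some $\Theta$-ontology has a stable model but has no #n-stable model for any $n$.*

An ontology has no stable model iff it entails $\exists x\,(x\ne x)$. Thus Propositions 3.1, 3.2, 4.1, 5.1, and 5.2 give our main result.

**Theorem 5.3.** *For every Horn construct $\Theta$, the following are equivalent:*

1. *$\Theta$ passes the forest test.*
2. *$K(\Theta)$ is the class of structures that fit some template.*
3. *Stable model entailment of width-two queries from $\Theta$-ontologies is decidable.*
4. *For every $\Theta$-ontology and width-two query, #n-entailment agrees with stable model entailment for all sufficiently large $n$.*

*It is decidable whether these conditions hold. When they do, entailment is coNEXPTIME-complete.*

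A rule in which no symbol is repeated specifies only a shape. For such rules, the test has a purely syntactic answer.

**Proposition 5.4.** *Let $\Theta$ be a Horn construct consisting of one rule, without inequalities, in which no symbol occurs twice. Then $\Theta$ passes the forest test iff the variable graph of the rule is a forest.*

Finally, we consider conditions that are not conjunctions. An ERDF rule applies when its condition holds throughout an interval of interpretations. A disjunctive condition can use this to identify two variables, and so close a cycle that its variable graph does not show.

**Proposition 5.5.** *Existence of a stable model is undecidable for acyclic ontologies extended by one rule that has a quantifier-free condition and whose variable graph is a path.*

## 6. Related Work

In this section, we compare our results with earlier work and identify the ideas that we borrow.

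Analyti et al. (2008b, 2015) introduce the #n-stable model semantics and study its complexity. They show that it agrees with the original semantics for ontologies without weak negation and positive existential queries. Proposition 4.1 establishes agreement for a class with unstratified weak negation and alternating quantifiers in queries.

Rosati (2005) obtains decidable combinations of ontologies and nonmonotonic rules through a safety condition on rule variables. Heymans, Van Nieuwenborgh, and Vermeir (2008) and Gottlob, Hernich, Kupke, and Lukasiewicz (2021) treat stable models over infinite domains through guardedness. Acyclicity is a different restriction. In particular, it permits rules that apply to all pairs of resources, such as default closure rules.

Grädel, Kolaitis, and Vardi (1997) prove the exponential model property of two-variable logic. We use their kings and their cyclic arrangement of witnesses. Lutz and Manière (2024) adapt that construction to circumscription, where only unary predicates are minimized or fixed. Charatonik and Witkowski (2010) combine two-variable fragments with restricted monadic Datalog programs. In our fragment, binary properties may be closed as well, and may depend on themselves through negation.

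Several individual extensions of two-variable logic are known to be undecidable. These include fixed points (Grädel, Otto, & Rosen, 1999), two transitive relations (Kieroński, 2005), and three equivalence relations (Kieroński & Otto, 2012). Counting alone is decidable (Grädel, Otto, & Rosen, 1997). Bonatti and Peron (2004) show that converse, nominals, recursion, and counting together are undecidable. Our reduction for gadgets of length one exploits the same combination.

Templates are the matrix partitions of Feder, Hell, Klein, and Motwani (2003), extended to binary structures. Nešetřil and Tardif (2000) characterize homomorphism dualities by trees. Proposition 3.2 is a counterpart of their theorem for Horn theories with inequalities. The sunflower argument in Proposition 3.3 uses the lemma of Erdős and Rado (1960).

## 7. Conclusions

We have shown that acyclic ERDF ontologies have decidable entailment for two-variable queries under the original semantics. They combine open and closed properties, both negations, and unstratified recursion. We have also classified their extensions by Horn constructs. Either the construct reduces to acyclic rules and a colouring condition, or it makes reasoning undecidable, and a finite test determines which.

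The classification assumes that a construct may be instantiated any number of times. It does not cover a bounded number of instances, non-Horn constructs, or schema statements about unnamed resources. These remain for future work.

## Appendix A: ERDF Semantics

We summarize the definitions of Analyti et al. (2008a), identifying terms with their denotations. The universe of $O=\langle G,P\rangle$ consists of the terms of $P$, those of the skolemized graph $sk(G)$, and the RDF, RDFS, and ERDF vocabularies. A *Herbrand interpretation* is a set of positive and strongly negated ground triples that satisfies three groups of conditions.

- *Horn conditions.* These are the axiomatic triples, the typing of resources, properties, classes, and literals, and the RDFS implications. In addition, falsity passes to subclasses and subproperties.
- *Totalness.* If $p$ is a total property, then $p(a,b)$ or $\neg p(a,b)$ holds for all $a,b$. The same applies to total classes.
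- *Coherence.* No triple holds together with its strong negation.

To evaluate a formula, one pushes $\neg$ inward to the triples and reads $\sim$ as classical negation.

An interpretation $M$ is a *stable model* if there is a chain $I_0\subseteq\dots\subseteq I_k=I_{k+1}=M$ with the following properties. First, $I_0$ is a minimal interpretation satisfying $sk(G)$. Second, $I_{j+1}$ is a minimal extension of $I_j$ satisfying the conclusions of all ground rules whose conditions hold in *every* interpretation between $I_j$ and $M$. We take $k$ finite. Our proofs also apply if transfinite chains, with unions at limits, are admitted.

We write $O\models^{st}F$ if all stable models satisfy $F$. The #n-semantics, defined for $n\ge n_O$, omits the terms rdf:\_i with $i>n$ and their axiomatic triples.

## Appendix B: Proofs

Write $K=K(\Theta)$, and let $q\ge2$ bound the number of variables in a rule of $\Theta$. We use two immediate facts.

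- **(K1)** A structure belongs to $K$ iff all its substructures with at most $q$ elements do. Hence every bad graph has a bad induced subgraph with at most $q$ vertices.
- **(K2)** The intersection of members of $K$ with the same domain belongs to $K$.

Suppose that a member of $K$ consists of a finite kernel and infinitely many disjoint copies of a finite set $P$, and that all permutations of the copies are automorphisms. It is then the sunflower of a thin frame whose sorts are the elements of $P$. So the forest test applies to any forest mapped to $P$ with adjacent vertices sent to distinct elements.

### Proof of Proposition 2.1

Call the terms rdf:\_i that are not mentioned in the input *anonymous*, and the finitely many other resources *named*. Let $\Omega$ be the closure, under the Horn conditions, of all ground triples of the forms in Definition 2.1 and all triples $id(a,a)$.

These forms make no reserved property a subproperty or superproperty of a user term. They make no reserved class a subclass of a user term, and only rdfs:Resource a superclass of one. Inspection of the Horn conditions therefore shows that an anonymous resource $a$ occurs in $\Omega$ only in the following ways:

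- as an argument of a user property or of $id$;
- as a positive or negative instance of a named class;
- in the triples giving $a$ the domain and range rdfs:Resource, and making it a subproperty of itself and of rdfs:member.

Only user terms are total in $\Omega$. Hence $I\cap\Omega$ is an interpretation whenever $I$ is. By minimality, every stable chain stays inside $\Omega$.

On subsets of $\Omega$, the Horn conditions are expressed by polynomially many rules with at most two variables. These arise by instantiating class and property positions with named resources, and adding one-variable rules for the anonymous properties. For each user term $u$, also add

$$u(x,y)\leftarrow \mathit{TotalProperty}(u),{\sim}\neg u(x,y),\qquad \neg u(x,y)\leftarrow \mathit{TotalProperty}(u),{\sim}u(x,y),$$

and the analogous rules for classes. This defines $\Pi(O)$.

Let $M\subseteq\Omega$ be an interpretation. By coherence, an interpretation contained in $M$ agrees with $M$ on each of its own total terms. So, for $X\subseteq M$, the least interpretation between $X$ and $M$ is the closure of $X$ under the reduct of the added rules.

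A simple condition holds throughout the interval from $I$ to $M$ iff its triples without $\sim$ lie in $I$ and its weakly negated triples lie outside $M$. A constraint applies at some step of a chain ending in $M$ iff $M$ violates it. Thus a chain for $M$ computes the least model of the reduct, and each step performs at least one round of that computation. Both claims follow. The argument is the same for truncated universes. □

### Proof of Proposition 3.1

Suppose that a frame and a forest witness failure. By (K1), the violation involves at most $q$ kernel elements and vertices. Delete all other kernel elements and vertices, and all unused sorts. The smaller sunflower is still in $K$. Hence only finitely many frames and forests have to be examined. Membership of a sunflower in $K$ can be checked on $q$ petals. □

### An auxiliary lemma

**Lemma B.1.** *Let $\Theta$ pass the test. Let $\Phi$ be a frame in which every label contains the corresponding background link. If all finite $\Phi$-forests are good, then all $\Phi$-graphs are good.*

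**Proof.** Homomorphisms of graphs preserve sorts and labelled edges. Suppose that there is a bad graph. Among the finitely many bad graphs with at most $q$ vertices, choose $H$ minimal in the homomorphism preorder. Let $D$ be a core of $H$. Thus $H\to D\to H$, and every endomorphism of $D$ is an automorphism. By (K1) and minimality:

$$\text{every graph } X \text{ with } X\to D \text{ and } D\not\to X \text{ is good.}\tag{1}$$

Since $H$ is not a forest, $D$ has an edge. Fix any edge $f$ of $D$ and a maximal spanning forest $Q$ of $D$ containing $f$.

Define a thin frame $\Phi'$ with the kernel of $\Phi$. Its sorts are the vertices of $D$, and its petal is $Q$. On the edges of $D$ outside $Q$, its background is the label of that edge. All other data are inherited from $\Phi$.

*Step 1: All $\Phi'$-forests are good.* If $Q=D$, they are $\Phi$-forests. Otherwise, choose an edge $e$ of $D$ outside $Q$. Define a $\Phi$-graph $X$ on $V(D)\times\mathbb N$. For each edge $uv$ of $D$, join $(u,i)$ to $(v,j)$, with the label of $uv$, in the following cases:

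- $uv\in Q$ and $i=j$;
- $uv=e$ and $i\ne j$;
- $uv\notin Q\cup\{e\}$.

The projection is a homomorphism $X\to D$. If $D\to X$, then composing with an automorphism of $D$ gives a homomorphism of the form $u\mapsto(u,i_u)$. The path in $Q$ between the ends of $e$ forces their indices to be equal, whereas $e$ forces them to differ. Hence $X$ is good by (1).

Now $\Phi[X]$ is the sunflower of the thin frame obtained from $\Phi'$ by adding $e$ to the petal, labelled with its old background. The test shows that all forests of this frame are good. They include the $\Phi'$-forests.

*Step 2: Cloning.* Consider any thin frame whose petal is a forest and whose forests are all good. Let $t$ be a sort of degree at most one in the petal. Add to the kernel a *clone* of $t$. This element has the type and kernel links of $t$. It is linked to the neighbouring sort, if there is one, by the label of their edge, and to every other sort by the background.

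The new sunflower comes from a forest of the old frame, because the clone has at most one neighbour in each petal. It is therefore in $K$. By the test, all forests of the new frame are good. Deleting a sort also preserves this property.

Start from $\Phi'$. While there is a sort other than the two ends of $f$, some such sort has degree at most one. Clone it $q$ times and delete it. Then clone both ends of $f$ $q$ times, and take the edgeless graph with one vertex of each of these two sorts.

The resulting member of $K$ is $\Phi[D_f]$ for the following graph $D_f$. It has at least $q$ copies of each vertex of $D$. Copies of adjacent vertices are adjacent, except for one additional pair lying over $f$.

*Step 3: Intersection.* Fix a homomorphism $h:H\to D$. Let $H^+$ be the graph on $V(H)$ in which two vertices are adjacent iff their images are. Then $H^+$ is an induced subgraph of $D_f$, and so it is good. For each edge $uv$ of $H^+$, the graph $H^+-uv$ is an induced subgraph of $D_{h(u)h(v)}$, and so it is good too.

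Since labels contain backgrounds, $\Phi[H]$ is the intersection of $\Phi[H^+]$ and the structures $\Phi[H^+-uv]$ for the edges $uv$ absent from $H$. By (K2), $H$ is good, a contradiction. □

### Proof of Proposition 3.2

$\Leftarrow$) Colour a sunflower in $K$ according to the template. Two petals receive the same colouring. Use that colouring for the sorts of any forest $T$. Then $\Phi[T]$ fits the template.

$\Rightarrow$) Call a template *safe* if all structures fitting it are in $K$. A partition of a structure into finitely many sets of constant type induces a template. Its colours are the blocks, and its permitted links are those that occur between distinct elements of the blocks.

Suppose that $K$ has no template. Then, for each $m$, some finite $A_m\in K$ has no partition into at most $m$ blocks that induces a safe template. Otherwise, the disjoint union of all safe templates with at most $m$ colours, with no links permitted between different ones, would define $K$. For infinite structures this follows by compactness.

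*Step 1: A frame with a bad graph.* Let $A\in K$ be a nonprincipal ultraproduct of the $A_m$. Its *internal* sets are the ultraproducts of subsets of the $A_m$. They include the singletons and are closed under first-order definitions.

By Łoś's theorem, every finite internal partition into sets of constant type induces an unsafe template. So some $H\notin K$ with at most $q$ elements fits it. There are finitely many candidates for $H$, and a structure that fits the template of a partition also fits that of a coarser one. Hence one $H$ works for all partitions. By compactness, its colourings can be chosen compatibly under refinement.

Each $i\in H$ then determines an ultrafilter $U_i$ of internal sets. It contains the set of elements having the type of $i$. For $i\ne j$, any $X\in U_i$ and $Y\in U_j$ contain distinct elements having the link of $(i,j)$.

The principal $U_i$ give distinct points of $A$, which form the kernel of a frame $\Phi$. The other elements of $H$ are its sorts, with the types and kernel links that they have in $H$. For sorts $s,t$, let $E(s,t)$ consist of the links that occur between distinct elements of every $X\in U_s$ and every $Y\in U_t$. This set is nonempty. Put $g(s,t)=\bigcap E(s,t)$.

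Then $H$ is the structure of a complete $\Phi$-graph, which is bad. By Lemma B.1, it suffices to show that every finite $\Phi$-forest $T$ is good.

*Step 2: Approximating a forest.* Choose sets $X_s\in U_s$, disjoint from the kernel, whose elements have the type and kernel links of $s$. Since there are finitely many links, we can also require that all links between $X_s$ and $X_t$ belong to $E(s,t)$.

Let $Y\in U_t$ and $e\in E(s,t)$. The set of elements having link $e$ to another element of $Y$ is internal and meets every member of $U_s$. So it belongs to $U_s$. By induction from the leaves, there is therefore a map from $T$ to $A$ that sends sort $s$ into $X_s$ and sends each edge to two distinct elements with the prescribed link. The map can avoid any finite set, since the $U_s$ are nonprincipal.

Choose infinitely many such maps with disjoint images. By Ramsey's theorem, we may assume that the images are copies of one quotient of $T$, and that links between corresponding elements of different copies depend only on the order of the copies.

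Take the kernel and $q$ copies, and intersect this structure with the one obtained by reversing their order. By (K2) and (K1), this yields a sunflower in $K$. Apply the test to $T$. We obtain a member of $K$ that agrees with $\Phi[T]$, except that the links of non-adjacent vertices may properly contain the background. Call it an *approximation* of $T$.

*Step 3: Removing the excess.* Take $n\ge2$ disjoint copies of $T$. Adding any one labelled edge between different copies gives a forest. Intersect approximations of all forests obtained in this way. The result is in $K$, retains the labelled edges of each copy, and has exactly the background $g$ between different copies.

For large $n$, some $q$ copies carry the same structure. By (K1), they extend to a sunflower in $K$ with background $g$. Applying the test to $T$ once more gives $\Phi[T]\in K$. □

### Proof of Proposition 3.3

Write $cl$ for closure under the definite rules of $\Theta$. These rules contain no inequalities, so a homomorphism $X\to Y$ is also a homomorphism $cl(X)\to cl(Y)$. Add all rules obtained from them by identifying variables. We then need to consider only injective matches of conditions.

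Let $h\leftarrow B$ be one of these rules, and regard $B$ as a structure on its set $V$ of variables. For $Z\subseteq V$, let $B^n_Z$ consist of $n$ copies of $B$ glued along $Z$. Call $Z$ *repeatable* if $cl(B^q_Z)\in K$. Since $B^\omega_Z$ retracts onto any $q$ of its copies, this implies $cl(B^\omega_Z)\in K$.

*Step 1: One rule for each repeatable $Z$.* If $Z=V$, use the rule itself, with all variables as parameters. Otherwise, let $\Phi$ be the thin frame with kernel $Z$, sorts $V\setminus Z$, empty background, and a complete petal $Q$ labelled by the links of $B$.

Let $U$ consist of infinitely many copies of the universal covering tree of $Q$. In this tree, each vertex has exactly one neighbour of every other sort. Apply the test to the sunflower $cl(B^\omega_Z)$ and the forest $U$. This gives a member of $K$ that contains $\Phi[U]$ on the same domain. Hence $\widehat U=cl(\Phi[U])$ violates no constraint, and so belongs to $K$.

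The automorphisms of $U$ act transitively on the vertices of a given sort, on the edges with given sorts, and on the pairs with given sorts from different components. Thus $\widehat U$ defines a thin frame $\widehat\Phi$, whose labels are the links on edges and whose backgrounds are the links between components. Folding one component onto another is a homomorphism of $\Phi[U]$. So each label of $\widehat\Phi$ contains its background.

Every finite $\widehat\Phi$-forest maps into a finite subtree of one component of $U$. The copies of that subtree in all components form a sunflower inside $\widehat U$. By the test, the forest is good. Lemma B.1 now gives $\widehat\Phi[Q]\in K$.

This structure contains $B$, and therefore $h$. So a copy of $h$ holds in $\widehat U$, and its arguments outside $Z$ lie on a single vertex or edge of $U$. That copy is derived from finitely many atoms of $\Phi[U]$. Put the corresponding rule into $\Delta$, with parameters $Z$. It satisfies claim 1, and the projection $U\to Q$ maps its condition into $B$ and its conclusion to $h$.

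*Step 2: Bounding the parameters.* Let $A\in K$, and start with $C=\emptyset$. As long as some injective match of $B$ in $A$ maps no repeatable set into $C$, choose one such match and add its image to $C$. The chosen matches are distinct, because $V$ is repeatable whenever a match exists.

By the sunflower lemma and the pigeonhole principle, any sufficiently large family of injective $V$-tuples contains $q$ tuples that agree on a set $Z$ of positions and are otherwise pairwise disjoint. The required size depends only on $q$.

Suppose that we chose that many matches. Then $B^q_Z$ maps injectively into $A$, so $Z$ is repeatable. But the second of these $q$ matches already mapped $Z$ into $C$, contrary to its choice. Hence the process stops after boundedly many steps. The union of the sets $C$ over all rules satisfies claim 2. □

### Proof of Proposition 4.1

A *countermodel* is a coherent answer set of $\Pi(O)$ that satisfies the constraints and falsifies $F$. We show that a countermodel on one sufficiently large universe yields countermodels of bounded depth on all sufficiently large countable universes.

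*Step 1: Removing the construct.* Let $N$ consist of the named resources and, for each instance of $\Theta$, another $c$ anonymous ones. Call the resources outside $N$ *free*.

Replace the definite rules of each instance by the corresponding rules of $\Delta$, with the parameters replaced by members of $N$ in all possible ways. Call the resulting program $\Pi'$. Let $\psi$ be a width-two sentence, using fresh colour classes, that states:

- coherence and the constraints of the acyclic part of $O$;
- the failure of $F$;
- that the structure of each instance fits the template of Proposition 3.2.

An acyclic simple constraint is put into width two by quantifying its leaves first.

By Proposition 3.3(1), every answer set of $\Pi'$ that satisfies $\psi$ under some colouring is a countermodel. Bounded depth is preserved, since each rule of $\Delta$ has a fixed finite derivation. Conversely, let a countermodel be given. After a permutation of the anonymous resources, its sets $C$ from Proposition 3.3(2) lie in $N$. It is then an answer set of $\Pi'$ that satisfies $\psi$ under some colouring.

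*Step 2: Reducing to two variables.* Suppose that a rule of $\Pi'$ has more than two variables, or two variables outside its conclusion. Its graph is a forest, and the variables of its conclusion are equal or adjacent. So some variable $z$ outside the conclusion has at most one neighbour $y$. Move the literals containing $z$ into a new rule defining a fresh atom $aux(y)$, or $aux$ if there is no neighbour, and use that atom in their place.

This preserves answer sets, up to the fresh atoms. By repetition, we may assume that every rule has at most two variables, of which at most one is outside its conclusion. Using further fresh predicates, put $\psi$ into Scott normal form $\forall x\forall y\,\alpha\wedge\bigwedge_i\forall x\exists y\,\beta_i$, with $\alpha$ and the $\beta_i$ quantifier-free. All these transformations are polynomial.

*Step 3: Changing the universe.* Let $M$ be an answer set of $\Pi'$, expanded to satisfy $\psi$. The *1-type* of a free resource, and the *2-type* of two distinct free resources, record all atoms over these resources and $N$. Let $\ell$ be the number of possible atoms in a 2-type, and put $L=2^\ell$. Note that $\ell$ is polynomial in the input. Assume that $M$ has more than $L$ free resources.

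A free resource is a *king* if no other has its 1-type. There are at most $L$ kings, and at least one non-king. The *own atoms* of a free resource $b$ are the true program atoms whose only free resource is $b$. The *rank* of a program atom is the round in which the reduct derives it. For a set $S$ of own atoms of $b$, let $rk(b,S)$ be their largest rank, or $0$ if $S$ is empty. We identify own atoms of resources with the same 1-type in the obvious way.

For each realized 2-type $\tau$ and each set $S$ of own atoms of its second component, choose a pair $(a,b)$ of type $\tau$ that minimizes $rk(b,S)$. If $b$ is not a king, call it a *representative*. There are at most $L^2$ representatives.

Construct $M'$ from $N$, the kings, and three blocks $B_0,B_1,B_2$. Each block contains at least $L$ copies of every representative. Any number of free resources from $4L^3$ to $\aleph_0$ can be obtained in this way. The *origin* of a copy is its representative, and a king is its own origin.

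Keep the structure on $N$ and the kings. Give each copy the 1-type of its origin and the same 2-types with the kings. For $a'\in B_i$, each representative $r$, and each 2-type realized in $M$ between the 1-types of $a'$ and $r$, assign that 2-type to $a'$ and a separate copy of $r$ in $B_{i+1\bmod3}$. No pair is assigned twice. Give every remaining pair any 2-type realized in $M$ between its 1-types. One exists, since both are 1-types of non-kings.

The construction has the following property:

> **(E)** Let $a'$ have origin $a$, let $b\ne a$ be free in $M$, and let $S$ be a set of own atoms of $b$. There is $b'\ne a'$, with origin $r$, such that $(a',b')$ has the 2-type of $(a,b)$ and $rk(r,S)\le rk(b,S)$.

If $b$ is a king, take $b'=b$. Otherwise, use the representative $r$ chosen for this 2-type and $S$. If $a$ is a king, the pair chosen was $(a,r)$, so any copy of $r$ works. If $a$ is not a king, the next block contains a suitable copy. In the same way, for any free $b$ and any $S$, some $b'$ has the 1-type of $b$ and an origin $r$ with $rk(r,S)\le rk(b,S)$.

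The structures $M$ and $M'$ realize the same 1-types, and all 2-types of $M'$ occur in $M$. Together with (E), this shows that $M'$ satisfies $\psi$ and is closed under $\Pi'$.

*Step 4: Derivations.* We show by induction on $i$ that the following atoms are derivable from the reduct for $M'$:

- the program atoms over $N$ that have rank at most $i$;
- the own atoms of each $a'$ that have rank at most $i$ at its origin.

Consider an own atom of the origin $a$, derived in round $i$. The rule instance used contains at most one other free resource $b$. If there is none, we repeat the instance at $a'$. Otherwise, let $S$ consist of the own atoms of $b$ of rank less than $i$, and take $b'$ from (E). By induction, all atoms of rank less than $i$ that are over $N$, or are own atoms of $a$ or $b$, have derivable counterparts.

An atom containing both $a$ and $b$ can only be derived by a rule instance whose free resources are $a$ and $b$. So the derivations of all such atoms of rank less than $i$ can be repeated on $(a',b')$. Their weakly negated conditions are preserved, because the 2-types agree. We can then repeat the rule instance under consideration. Atoms over $N$ are treated in the same way, using the remark after (E).

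Each induction step adds at most $\ell+1$ to the derivation depth. There are finitely many origins, so all own atoms and all atoms over $N$ are derived at bounded depth. The remaining atoms of each pair follow in at most $\ell$ further rounds, by imitating a pair of $M$ with the same 2-type. Thus $M'$ is an answer set of bounded depth.

*Step 5: Conclusion.* By Proposition 2.1, entailment is the same for all finite or countable universes with at least $4L^3$ free resources. This proves claim 2.

To decide non-entailment, guess a structure with $4L^3$ free resources. Check $\psi$ and compute the least model of the reduct, in time polynomial in its size. This gives the upper bound.

For the lower bound, satisfiability of two-variable sentences with unary and binary predicates is NEXPTIME-hard (see Grädel, Kolaitis, & Vardi, 1997). Declare the predicates total, relativize the sentence to a nonempty total class, and impose it as a constraint. □

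### Proof of Proposition 5.1

Let $\Phi$ be a thin frame witnessing failure, with petal $Q$. Delete any label that equals its background. This changes none of the structures, and makes adjacency definable from sorts and links.

Call a finite or countable $\Phi$-graph *full* if it contains every sort, and each vertex of sort $s$ has a neighbour of every sort adjacent to $s$ in $Q$. Call a graph $X$ *admissible* if it is full and $\omega X$ is good. The petal is admissible. If $X$ is admissible, so is the disjoint union of two copies of $X$. Let $\mathcal A$ be the class of finite induced subgraphs of admissible graphs.

*Step 1: A smallest missing forest.* Bad forests are not in $\mathcal A$. Choose a forest $T\notin\mathcal A$ with the fewest vertices. It has no isolated vertex, since such a vertex could be taken from a second copy of an admissible graph. Let $z$ be a leaf of $T$, with neighbour $v$. An *extension* is a member of $\mathcal A$ obtained from $T$ by adding edges at $z$.

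*Case 1: There is an extension.* Let $T'$ be one with the fewest edges, and let $zw$ be an added edge. Then $w$ lies in the component of $z$ in $T$. Otherwise, moving the other components to a second copy of the admissible graph would give a smaller extension. Let $w=x_0,\dots,x_k=z$ be the path in $T$. We have $k\ge2$.

*Case 2: There is no extension.* Put $T'=T-z$, which belongs to $\mathcal A$. In any induced embedding of $T'$ into an admissible graph, every neighbour of $v$ with the sort of $z$ lies in the image. By fullness, there is such a neighbour $w\in T'$. Put $k=1$, $x_0=v$, and $x_1=w$.

In both cases, fix an admissible graph $B$ containing $T'$ as an induced subgraph.

*Step 2: Enforcing admissibility.* Consider the finite graphs $W$ that are disjoint unions of *pieces*, subject to three conditions. Each piece is nonempty and has at most $q$ vertices. Each isomorphism type of piece occurs at most $q$ times. Finally, $W\sqcup\omega B$ is good. The empty graph qualifies. Choose $W$ with the most pieces.

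We claim that $\omega X$ is good whenever $W\sqcup X$ is good.

By maximality, every nonempty induced subgraph of $\omega B$ with at most $q$ vertices occurs $q$ times as a piece. Take at most $q$ vertices of $W\sqcup X\sqcup\omega B$. Those in $\omega B$, if any, can be moved to an isomorphic piece containing none of the others. Hence $W\sqcup X\sqcup\omega B$ is good.

By maximality again, every nonempty induced subgraph of $X$ with at most $q$ vertices occurs $q$ times as a piece. So any $q$ vertices of $\omega X$ embed into $W$ as an induced subgraph. This proves the claim.

*Step 3: The sentence.* Use fresh singleton classes for the elements of the kernel and of $W$, and fresh classes for the sorts. Let $\gamma$ state the following, all of which can be expressed in width two.

1. The structure is $\Phi[W\sqcup X]$ for a full graph $X$.
2. There are disjoint nonempty sets $S_x\subseteq X$, for $x\in T'$, whose elements have the sort of $x$.
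3. If $x\ne y$ are non-adjacent in $T'$, there is no edge between $S_x$ and $S_y$.
4. If $x,y\in T'$ are adjacent in $T$, every element of $S_x$ has a neighbour in $S_y$.
5. $Y_i=S_{x_i}$, $R_i$ is adjacency between $Y_{i-1}$ and $Y_i$, and $R$ is adjacency between $Y_0$ and $Y_k$.

In a model of $\Theta$ and $\gamma$, the graph $X$ is admissible by Step 2. By items 2 and 4, any path $a_0,\dots,a_k$ with $a_i\in Y_i$ extends to a choice of one element from each $S_x$ that respects the edges of $T$.

In Case 1, the chosen elements induce a member of $\mathcal A$ between $T$ and $T'$. By minimality, it equals $T'$, so $R(a_0,a_k)$ holds. In Case 2, they induce $T'$. Every neighbour of $a_0$ in $Y_1$ is therefore among the chosen elements, and so equals $a_1$. This proves soundness.

For realizability, take $X=\omega B$, and let $S_x$ consist of the copies of $x$ in the even-numbered copies of $B$. The $Y_i$ are disjoint and infinite, their union has infinite complement, the $R_i$ are bijections, and $R$ is their composition. Any two countable configurations with these properties are isomorphic. □

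### Proof of Proposition 5.2

We apply a gadget by adding fresh copies of $\Theta$ and $\gamma$, and equating the $Y_i$, $R_i$, and $R$ with given classes and with restrictions of given properties or their converses. All symbols below are total, except for *Init* and *Reach*. On total terms, the rules of $\Theta$ act as constraints. A width-two sentence $\varphi$ is imposed by $\mathit{false}\leftarrow{\sim}\varphi$.

*Case 1: $k\ge2$.* We reduce the tiling problem of Berger (1966). A finite tile system tiles $\mathbb N^2$ iff it tiles $\mathbb Z^2$, and this property is undecidable.

Put $m=k-1$. Use disjoint colour classes indexed by $\mathbb Z_2\times\mathbb Z_{2m}$, with colour $(0,0)$ nonempty. Require the following:

- Each element of colour $(i,j)$ has exactly one tile, a *right*-successor of colour $(i+1,j)$, and an *up*-successor of colour $(i,j+1)$.
- The *right*-edges respect horizontal compatibility.
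- An *up*-edge leaving a row $j\equiv-1\pmod m$ respects vertical compatibility. Every other *up*-edge preserves the tile.

For $i\in\{0,1\}$ and $j\in\{0,m\}$, apply two gadgets. The first starts at colour $(i,j+m)$, follows $m$ converse *up*-edges and one *right*-edge, and concludes a *diagonal*-edge. The second starts at the same colour, follows one *diagonal*-edge and $m$ *up*-edges, and concludes a *right*-edge. Each of these paths visits $k+1$ distinct colours.

A tiling gives a model on $\mathbb Z^2$, with each row repeated $m$ times and with infinitely many additional uncoloured elements. The gadgets are satisfiable there by realizability.

Conversely, take any model. Choose a *right*-path $a_{0,0},a_{1,0},\dots$ starting at colour $(0,0)$, and an *up*-path $a_{i,0},a_{i,1},\dots$ from each of its elements. Soundness gives $\mathit{right}(a_{i,jm},a_{i+1,jm})$, by induction on $j$. Hence the elements $a_{i,jm}$ carry a tiling. This proves undecidability.

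Unsolvability of tile systems is recursively enumerable. If every solvable system had a model in some truncation, solvability would be recursively enumerable too. So some of these ontologies have a stable model but no #n-stable model.

*Case 2: $k=1$.* Use disjoint classes *Even* and *Odd*, and properties $s,f$ whose edges run only between these two classes. Six applications of the gadget make $s$, $f$, and the converse of $f$ functional. These requirements are realizable on $\mathbb Z$, together with infinitely many other elements, by $s(i)=i+1$ and $f(i)=i+d$ for any odd $d$.

For the second claim, require a class in which every member has an $f$-successor and some member has no $f$-predecessor. Such a class must be infinite.

For undecidability, take a deterministic Turing machine with a one-way infinite tape. Encode configurations as words separated by $\#$, with one letter carrying the state. Let $h$ be the initial letter under the head, and let $\square$ be the blank. Let $\delta$ compute the next letter of a cell from that cell and its two neighbours. It leaves $\#$ unchanged, so a head that moves onto $\#$ disappears. For $d\ge3$, define

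$$z_0\cdots z_{d-1}=\#\,h\,\square^{d-3}\,\#,\qquad z_{i+d}=\delta(z_i,z_{i+1},z_{i+2}).$$

If the machine halts on the blank tape, a halting letter appears for all large $d$. Otherwise, it appears for no $d$.

Use disjoint classes $Z_\alpha$ for the letters, names $a,b$, the facts $f(a,b)$, $Z_\#(a)$, and $\mathit{Reach}(b)$, and the following acyclic rules:

$$
\begin{aligned}
\mathit{Init}(y)&\leftarrow s(a,y),Z_h(y).\\
\mathit{Init}(y)&\leftarrow \mathit{Init}(x),s(x,y),Z_\square(y).\\
\mathit{Reach}(y')&\leftarrow \mathit{Reach}(y),s(y,y'),\mathit{On}(y'),f(x',y'),s(x,x'),f(x,w),\mathit{Reach}(w).\\
\mathit{false}&\leftarrow f(x,y),s(x,x'),s(x',x''),Z_\alpha(x),Z_\beta(x'),Z_\eta(x''),{\sim}Z_{\delta(\alpha,\beta,\eta)}(y).
\end{aligned}
$$

Finally, require $\exists x\exists y\,(\mathit{Init}(x)\wedge s(x,y)\wedge Z_\#(y)\wedge s(y,b))$, and require that some element of *Reach* carries a halting letter.

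Suppose that the machine halts. Take a large odd $d$, put $a=0$ and $b=d$, and label each $i\ge0$ with $z_i$. Let *On* be a finite interval from $d$ to a halting letter. Then *Init* and *Reach* are derived in finitely many rounds, so we have a stable model.

Conversely, take a stable model. Write $a_i=s^i(a)$ and $b_i=s^i(b)$, where these are defined. The derivation of *Init* shows that $b=a_d$ for some $d\ge3$, and that $a_0,\dots,a_{d-1}$ carry $z_0,\dots,z_{d-1}$. Let $m\le\infty$ be maximal such that $f(a_t,b_t)$ holds for all finite $t\le m$.

We claim that $\{b_t:t\le m\}$ is closed under the rule for *Reach*. Let $y=b_t$ and $w=b_u$, with $t,u\le m$. Then $y'=b_{t+1}$. Also $x=a_u$, by injectivity of $f$, so $x'=a_{u+1}$. There are three possibilities.

- If $t<m$, then $y'=b_{t+1}$ is in the set.
- If $u<m$, then $y'=f(a_{u+1})=b_{u+1}$ is in the set.
- If $t=u=m$, then $f(a_{m+1},b_{m+1})$ holds, contrary to maximality.

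Hence *Reach* is contained in this set. By induction, the last rule gives $b_t$ the letter $z_{d+t}$ for all $t\le m$. So a halting letter appears in the sequence, and the machine halts. □

### Proof of Proposition 5.4

If the graph is a forest, every $\Theta$-ontology is acyclic. So $\Theta$ passes, by Proposition 4.1 for the empty construct and Theorem 5.3.

Otherwise, choose a maximal spanning forest $T$ and an edge $e$ outside it. Take an empty kernel and the variables as sorts, with the types given by the condition. For each edge, its *on* link consists of the atoms of the condition on that pair. Its *off* link consists of the conclusion if that lies on the pair, and is empty otherwise.

Give the edges of $T$ label *on* and background *off*. Give $e$ label *off* and background *on*. Give all other edges background *on*, and all remaining pairs empty background.

Since no symbol is repeated, a match of the condition in the sunflower sends each variable of the condition to its own sort. The edges of the cycle that $e$ closes in $T$ cannot all be *on*. An *off* edge of this cycle carries no atom of the condition, so it carries the conclusion, which then holds. Thus the sunflower satisfies the rule.

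In the structure of the forest $T$, all edges are *on*. The condition holds there and the conclusion does not, so the test fails. □

### Proof of Proposition 5.5

Goldfarb (1984) proved that satisfiability is undecidable for sentences $\forall x\forall y\exists z\,\varphi$, where $\varphi$ is quantifier-free and uses equality and unary and binary predicates. Write $\varphi$ as $\bigvee_i(\alpha_i(x,y)\wedge\beta_i(x,z)\wedge\eta_i(z,y))$.

Declare its predicates total, and add a nonempty total class $U$ and a partial property $p$. Add the constraint $\mathit{false}\leftarrow{\sim}p(x,y)$ and the rule

$$
\begin{aligned}
p(x,y)\leftarrow{}& p(x,y)\vee{\sim}U(x)\vee{\sim}U(y)\\
&\vee\Big(U(z)\wedge{\sim}p(x',y')\wedge\bigvee_i\big(\alpha_i(x,y)\wedge\beta_i(x,z)\wedge\eta_i(z,y')\big)\Big).
\end{aligned}
$$

Its variable graph is the path $y,x,z,y',x'$.

Suppose that the sentence has a model. Place a countable one on $U$. For $a,b\in U$ with witness $c$, consider the instance with $x=x'=a$, $y=y'=b$, and $z=c$. Its condition holds whether or not $p(a,b)$ does. For pairs outside $U^2$, the condition holds trivially. So, once $id$ has been derived, all triples of $p$ are derived in one step, and we obtain a stable model.

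Conversely, let $M$ be a stable model. It contains all triples of $p$. Suppose that $a,b\in U$ have no witness. In the interpretation $J=M\setminus\{p(a,b)\}$, the literal ${\sim}p(x',y')$ forces $y'=b$. So no instance with conclusion $p(a,b)$ has its condition true in $J$. By induction and minimality, the stable chain stays inside $J$ and never reaches $M$, a contradiction. Hence $U$ carries a model of the sentence. □
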